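# Order-optimal Monte Carlo recovery of dense, stable clusters in subspaces

Claude

*Autonomous unpublished manuscript*

**Abstract** Clusters in high-dimensional data often appear in only some of the dimensions. We consider clusters that contain at least a fraction α of the $n$ data points and are stable, meaning that at most a fraction β of their points would survive the addition of any further dimension. Let $\rho=\log\alpha/\log\beta$. In $d$ dimensions, the SEPC algorithm of Olson, Hunn and Lyons recovers such a cluster, up to a doubling of its width, with $O(d^{\rho})$ trials and $O(nd^{1+\rho})$ time under an independence assumption. For fixed α and β, we reduce the number of trials to $O(d^{\lfloor\rho\rfloor})$ without this assumption, and we show that this order is optimal. For $n\ge d$ we reduce the time to $O(nd^{\max(1,\lfloor\rho\rfloor)})$, which is linear in the input size whenever $\alpha>\beta^2$. The constants depend on α and β and can be large.

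**Keywords** Subspace clustering · Projected clustering · Monte Carlo algorithm · Multiplicative weights · Lower bounds

## 1 Introduction

Records with many attributes, such as gene expression profiles or customer ratings, often resemble one another in only some of those attributes. The relevant attributes vary from group to group, so no single projection reveals every group. A subspace clustering algorithm must therefore find the points of a group and its dimensions together.

We use the model of Procopiuc, Jones, Agarwal and Murali [14]. Let $P$ consist of $n$ points in $\mathbb R^d$, with repetitions allowed, and fix $w>0$ and $\alpha,\beta\in(0,1)$. A *cluster* is a pair $(C,D)$ with $\emptyset\ne C\subseteq P$ and $D\subseteq[d]=\{1,\dots,d\}$ such that

$$|p_j-q_j|\le w\qquad\text{for all }p,q\in C,\ j\in D. \tag{1}$$

The points of $C$ are said to *congregate* in each dimension of $D$. The score of the cluster is

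$$\mu(C,D)=|C|\,\beta^{-|D|}. \tag{2}$$

A cluster is *dense* if $|C|\ge\alpha n$, and *optimal* if it has the highest score among dense clusters. It is *stable* if no more than $\beta|C|$ of its points congregate in any dimension outside $D$. Equivalently, its score cannot be raised by adding one dimension and dropping points. We call a dense, stable cluster a *target*.

An algorithm *recovers* $(C,D)$ if it outputs a pair $(C',D)$ with $C'\supseteq C$ that satisfies (1) with $2w$ in place of $w$. Such a pair is dense whenever $C$ is, and it scores at least $\mu(C,D)$.

The best earlier bound that we know for this task belongs to the SEPC algorithm of Olson, Hunn and Lyons [12]. Their analysis is phrased for an optimal cluster, and the properties of that cluster that it uses are density and stability. Write

$$\rho=\frac{\log\alpha}{\log\beta},\qquad k=\lfloor\rho\rfloor .$$

For failure probability ε, their Theorem 1 bounds the number of trials by $1+\frac{10}{\alpha}(d/\ln4)^{\rho}\ln\frac1\epsilon$. The running time is $O(nd^{1+\rho}\log\frac1\epsilon)$. The derivation assumes that chance congregations in different dimensions are independent or positively correlated.

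We prove the following for fixed α and β, with no distributional assumption.

- Each target is recovered with probability at least $1-\epsilon$ in $O(d^{k}\log\frac1\epsilon)$ trials (Theorem 1). No method that makes independent trials, each proposing one cluster, can achieve a lower order (Theorem 3).
- For every fixed $\gamma>0$, the same guarantee is attained in time $O\big((nd^{\max(1,k)}+d^{\max(1,\rho)+\gamma})\log\frac1\epsilon\big)$ (Theorem 2). For small γ, this improves on SEPC by a power of $d$ for all $n$.
- If $\rho>2$ is not an integer, then under the $k$-Orthogonal Vectors hypothesis even a single optimal cluster cannot be found in time $n^{O(1)}d^{k-\gamma}$. This holds even if the optimal clusters are stable and width $2w$ is allowed (Theorem 4).

The table compares the time bounds for $n\ge d$ and fixed ε, at three settings discussed in [12].

| α | β | DOC [14] | SEPC [12] | Theorem 2 |
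|---|---|---|---|---|
| 0.1 | 0.15 | $nd^{3.488}$ | $nd^{2.214}$ | $nd$ |
| 0.1 | 0.25 | $nd^{5.322}$ | $nd^{2.661}$ | $nd$ |
| 0.1 | 0.35 | $nd^{9.399}$ | $nd^{3.193}$ | $nd^{2}$ |

Section 2 discusses earlier work. Section 3 develops and analyzes the algorithms, and it also treats unstable clusters. Section 4 proves the lower bounds, and Sect. 5 concludes.

## 2 Related work

Early approaches to subspace clustering include the bottom-up search of CLIQUE [2] and the medoid-based search of PROCLUS [1]. Kriegel, Kröger and Zimek [8] survey the area. We restrict attention to the work closest to ours.

Procopiuc et al. [14] introduced the score (2) and the DOC algorithm. DOC samples a seed point and a *discriminating set* of $O(\log d)$ points, and it keeps the dimensions in which the whole set is near the seed. For $\beta<1/2$, it takes $O(nd^{1+\log(\alpha/2)/\log 2\beta})$ time. Yiu and Mamoulis [16] replaced the discriminating set with an itemset search and reported gains in practice.

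Olson and Lyons [13], and then Olson, Hunn and Lyons [12], removed the seed and tested the discriminating set against width $w$. With a set of size $s$, their estimate of the success probability of a trial is $\alpha^s(1-\beta^s)^d$. Putting $x=\beta^s$ shows that this is at most $x^\rho e^{-dx}\le(\rho/(ed))^\rho$. No choice of $s$ can therefore improve the exponent in their analysis.

For binary data, Mishra, Ron and Swaminathan [11] use sampling to find large conjunctive clusters. They allow a point to violate some of the chosen attributes, which we do not. Stability corresponds to the δ-tolerance closure of itemsets studied by Cheng, Ke and Ng [4].

Our proofs borrow three ideas from other areas:

- Multiplicative reweighting goes back to online learning [9]. Our use of relative entropy to bound the number of corrections follows Hardt and Rothblum [6].
- Guessing the positions of a learner's few mistakes is a device of Ben-David, Pál and Shalev-Shwartz [3].
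- Sharing random samples along a branching tree underlies the Chosen Path method of Christiani and Pagh [5].

The new ingredient is a separation of the corrections into two kinds. One kind can be identified by a discriminating set of constant size. The other requires guessing a dimension, but it occurs at most $k$ times.

## 3 Subspace clustering with reweighting

### 3.1 Preliminaries

Throughout, $d\ge2$ and $0<\epsilon\le1/2$. Implied constants may depend on α, β and γ only. Arithmetic operations, comparisons and random draws have unit cost.

Since $\rho<k+1$, we have $\beta<\alpha^{1/(k+1)}$. Choose a constant δ with

$$0<\delta\le\tfrac12\big(\alpha^{1/(k+1)}-\beta\big), \tag{3}$$

and set

$$L=\ln\frac1\alpha,\qquad \theta=\beta+\delta,\qquad Q=\lceil1/\delta\rceil,\qquad T=\frac{L}{2\delta^2}.$$

Let $s$ be the least positive integer with

$$Ts\beta^{s-1}\le\tfrac12. \tag{4}$$

This is the size of our discriminating sets. It does not depend on $d$.

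For $p\in P$ and $E\subseteq[d]$, let

$$B(p,E)=\{x\in P:\ |x_j-p_j|\le w\text{ for all }j\in E\}.$$

If $(C,D)$ is a cluster and $p\in C$, then $(B(p,D),D)$ recovers it. The difficulty thus lies in finding $D$.

A *weighting* is a probability distribution ν on $P$. A *slab* in dimension $j$ is a set of the form $\{x\in P:a\le x_j\le a+w\}$. Dimension $j$ is *heavy* for ν if one of its slabs has weight greater than θ, and *light* otherwise.

We use the following standard inequalities.

- Hoeffding's lemma [7]: if $X\in[0,1]$, then $\ln\mathbb Ee^{tX}\le t\,\mathbb EX+t^2/8$ for all real $t$.
- Hoeffding's inequality [7]: a sum of $t$ independent variables in $[0,1]$ differs from its mean by $x$ or more with probability at most $2e^{-2x^2/t}$.
- The Dvoretzky–Kiefer–Wolfowitz (DKW) inequality [10]: the empirical distribution function of $t$ independent samples differs somewhere from the true one by more than $x$ with probability at most $2e^{-2tx^2}$.

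**Lemma 1** *If every slab in dimension $j$ has weight at most $b$ under ν, then $t$ independent draws from ν congregate in dimension $j$ with probability at most $tb^{t-1}$.*

*Proof* If the draws congregate, then for one of them the other $t-1$ lie in the slab that starts at its coordinate. Take a union bound over the $t$ choices. □

### 3.2 Approach

We maintain a weighting and move it toward the uniform distribution on the unknown target. Two operations are used.

*Damping* applies to a heavy dimension. Select a slab of weight greater than θ by a fixed deterministic rule, multiply the weights of its points by $e^{-4\delta}$, and renormalize.

*Focusing* applies to a light dimension $j$ and takes an index $i\in\{0,\dots,Q-1\}$. Put $F^-(x)=\nu\{y:y_j<x_j\}$ and $F^+(x)=\nu\{y:y_j\le x_j\}$, and define the *band*

$$A_i=\{x\in P:\ F^-(x)\ge i\delta,\ \ F^+(x)<i\delta+\theta+\delta\}.$$

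Focusing conditions ν on $A_i$. If $\nu(A_i)=0$, it leaves ν unchanged.

**Lemma 2** *Every band has weight less than $\alpha^{1/(k+1)}$. If a nonempty set $C$ congregates in the light dimension $j$ and ν is positive on $C$, then some band in dimension $j$ contains $C$.*

*Proof* Let $x$ and $x'$ be points of a nonempty band with the smallest and largest $j$th coordinates. The weight of the band is at most $F^+(x')-F^-(x)<\theta+\delta$, and $\theta+\delta\le\alpha^{1/(k+1)}$ by (3).

Now let $x\in C$ have the smallest $j$th coordinate in $C$, and put $i=\lfloor F^-(x)/\delta\rfloor$. Since $F^-(x)<1$, we have $i\le Q-1$. Every $y\in C$ satisfies $F^-(y)\ge i\delta$. It also lies in the slab starting at $x_j$, so $F^+(y)\le F^-(x)+\theta<i\delta+\delta+\theta$. □

Fix a target $(C,D)$. A step is *correct* if it damps a heavy dimension outside $D$, or if it focuses a light dimension in $D$ on a band containing $C$. Correct steps keep the weights on $C$ positive. By Lemma 2, a correct step is then available in every light dimension of $D$.

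Let $u$ be the uniform distribution on $C$, and define the relative entropy

$$\Phi(\nu)=\sum_{x\in C}u(x)\ln\frac{u(x)}{\nu(x)}\ \ge 0 .$$

**Lemma 3** *A sequence of correct steps starting from the uniform weighting on $P$ contains at most $T$ damping steps and at most $k$ focusing steps. Throughout the sequence, $\Phi\le L$.*

*Proof* Initially $\Phi=\ln(n/|C|)\le L$. Suppose that a correct step damps the slab $A$. Then $\nu(A)>\theta$, while stability gives $u(A)\le\beta$. By Hoeffding's lemma, Φ changes by

$$4\delta\,u(A)+\ln\mathbb E_\nu e^{-4\delta\mathbf 1_A}\le4\delta\big(u(A)-\nu(A)\big)+2\delta^2\le-2\delta^2 .$$

A correct focusing step on a band $A_i\supseteq C$ changes Φ by $\ln\nu(A_i)$, which is less than $-L/(k+1)$ by Lemma 2. Both bounds follow because Φ cannot become negative. □

### 3.3 Algorithm details

Algorithm 1 describes one trial. The discriminating set decides only the heavy dimensions, and the light dimensions are decided by a biased coin.

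**Algorithm 1** One reweighted trial

1. Draw $S$ uniformly from $P^s$. Let ν be uniform on $P$, and set $E\leftarrow\emptyset$.
2. For $j=1,\dots,d$, apply the case that holds for the current ν:
   - If $j$ is heavy and $S$ congregates in $j$, add $j$ to $E$.
   - If $j$ is heavy and $S$ does not congregate in $j$, damp $j$.
   - If $j$ is light, then with probability $1/(d+1)$ add $j$ to $E$ and focus $j$ with a uniformly random index.
3. Return $(B(p,E),E)$, where $p$ is the first point of $S$.

Once each coordinate has been sorted, testing heaviness, damping and focusing each take time linear in the number of points. A trial then costs $O(nd)$, as it does in SEPC.

### 3.4 Number of trials

**Lemma 4** *Let $(C,D)$ be a target, and let $J\subseteq[d]\setminus D$ be a fixed set with $|J|\le T$. At least a fraction $\alpha^s/2$ of the tuples in $P^s$ lie in $C^s$ and congregate in no dimension of $J$.*

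*Proof* At least a fraction $\alpha^s$ of the tuples lie in $C^s$. By Lemma 1 applied to $u$, and by (4), at most half of these congregate in some dimension of $J$. □

**Theorem 1** *For every data set and every target, Algorithm 1 recovers the target with probability at least $\alpha^s/(2e(Qd)^k)$. The number of trials needed for failure probability at most ε therefore satisfies*

$$N_{\rm trials}\le1+\frac{2e}{\alpha^{s}}\,(Qd)^{\lfloor\log\alpha/\log\beta\rfloor}\ln\frac1\epsilon . \tag{5}$$

*Proof* Consider an *ideal run* of step 2 that knows the target $(C,D)$. It adds exactly the dimensions of $D$ to $E$. It damps each heavy dimension outside $D$, and it focuses each light dimension of $D$ on the first band that contains $C$. This run is deterministic, and all its steps are correct. By Lemma 3, the set $J$ of dimensions that it damps has size at most $T$, and it focuses $f\le k$ times.

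The set $J$ does not depend on $S$. By Lemma 4, with probability at least $\alpha^s/2$, the tuple $S$ lies in $C^s$ and congregates in no dimension of $J$. Such a tuple congregates in every dimension of $D$. It therefore makes the ideal decision at every heavy dimension of the ideal run.

Suppose that the ideal run meets $l\le d$ light dimensions. Independently of $S$, the coins and indices agree with the ideal choices at all of them with probability

$$\Big(\frac1{Q(d+1)}\Big)^{f}\Big(\frac d{d+1}\Big)^{l-f}=(Qd)^{-f}\Big(\frac d{d+1}\Big)^{l}\ge\frac1{e(Qd)^k}.$$

When both events occur, induction on $j$ shows that the actual run is the ideal run. Then $E=D$ and $p\in C$, so the target is recovered. The bound (5) follows from $1-x\le e^{-x}$. □

A trial returns only one set $E$, so the theorem also bounds the number of possible answers.

**Corollary 1** *The targets of any data set have at most $2e\alpha^{-s}(Qd)^k$ distinct sets of dimensions.*

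### 3.5 Sharing work between trials

Running the trials separately costs $O(nd^{k+1})$ for fixed ε. To do better, we first compute a short description of the candidate subspaces. It consists of a common part $H$ and a family $\mathcal K$ of additions whose *total* size is $O(d^k)$.

The computation has three stages. It will be applied to a small sample of the data, so in this subsection we write $m$ for $|P|$. We fix a target $(C,D)$ for the analysis.

**Flattening.** Draw $S$ uniformly from $P^s$, and start from the uniform weighting. Repeat the following at most $\lfloor T\rfloor$ times: if $S$ fails to congregate in some heavy dimension, damp the first such dimension. Let ν be the final weighting and $H$ its set of heavy dimensions. Including the sorting, this takes $O(m^2d)$ time. Flattening *succeeds* if all its steps are correct and $H\subseteq D$.

**Lemma 5** *Flattening succeeds with probability at least $\alpha^s/2$. If $k=0$, success implies $H=D$.*

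*Proof* Consider the deterministic run that repeatedly damps the first heavy dimension outside $D$. By Lemma 3, it stops within $\lfloor T\rfloor$ steps, and then all heavy dimensions lie in $D$. Apply Lemma 4 to the set of dimensions that it damps. Each tuple provided by that lemma congregates throughout $D$ and in none of the damped dimensions, so it reproduces this run.

After a success, a dimension of $D\setminus H$ is light and permits a correct focusing step. Lemma 3 excludes this when $k=0$. □

If $k=0$, we put $\mathcal K=\{\emptyset\}$ and stop. For the rest of this subsection, assume $k\ge1$. Given $\gamma>0$, take δ small enough that $L/\ln(1/\theta)<\rho+\gamma$.

**Branching.** For a positive integer $\ell$, put

$$a=2(\ell L+1),\qquad M=ae^{\ell L+1},\qquad b=\lceil2M\rceil,\qquad\sigma=a\ell\theta^{\ell-1}.$$

As $\ell\to\infty$, we have $\sigma\to0$, and $\tau=\ln b/\ln(1/\sigma)$ tends to $L/\ln(1/\theta)>\rho\ge1$. Fix $\ell$ so that $\sigma<1$ and $1\le\tau<\rho+\gamma$.

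Build a complete $b$-ary tree of height $h=\lceil\ln(2d)/\ln(1/\sigma)\rceil$. The root holds the sorted list $[d]\setminus H$. Every other node independently draws a block of $\ell$ independent points from ν. Its list consists of those dimensions in its parent's list in which the block congregates.

Let $\mathcal L$ be the family of distinct leaf lists. Let $W$ be the number of nodes plus the total length of all lists in the tree. Building the tree takes $O(mW)$ time.

**Lemma 6** *For every outcome of flattening, the tree has $O(d^\tau)$ nodes and $\mathbb EW=O(d^\tau\log d)$. If flattening has succeeded, then $D\setminus H\in\mathcal L$ with probability at least $1/4$.*

*Proof* We have $b^h\le b(2d)^\tau$, $d\sigma^h\le1/2$ and $b\sigma\ge1$. Every dimension outside $H$ is light for ν. By Lemma 1, it survives each level with probability at most σ. Hence

$$\mathbb EW\le\sum_{t=0}^hb^t(1+d\sigma^t)\le2(h+1)b^h=O(d^\tau\log d).$$

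Suppose that flattening has succeeded, so that $\Phi(\nu)\le L$. For a block $x$ drawn from the product distribution $u^\ell$, let $Z=\ln(u^\ell(x)/\nu^\ell(x))$. Then $\mathbb EZ\le\ell L$. Since $\ln y\le y/e$, the negative part of $Z$ has mean at most $1/e$. Markov's inequality, applied to the positive part, gives

$$\Pr[Z\le\ell L+1]\ge1-\frac{\ell L+1/e}{\ell L+1}\ge\frac1a .$$

Let λ be $u^\ell$ conditioned on this event. Pointwise, $\lambda\le au^\ell$ and $\lambda\le M\nu^\ell$.

For the analysis, mark each node with block $x$ independently with probability $\lambda(x)/(M\nu^\ell(x))$. The non-root nodes are then marked independently with probability $1/M$. Conditional on all the marks, the blocks of the marked nodes are independent and have distribution λ.

Let $q_t$ be the probability that a path of $t$ marked nodes descends from a given node of height $t$. Then $q_0=1$ and

$$q_{t+1}=1-(1-q_t/M)^b\ge1-e^{-2q_t}.$$

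By induction, $q_h\ge1/2$. When a marked path from the root to a leaf exists, select the leftmost one. This choice depends on the marks alone.

All blocks on this path lie in $C^\ell$, so its leaf list contains $D\setminus H$. By stability and Lemma 1, a block drawn from λ congregates in a given $j\notin D$ with probability at most $a\ell\beta^{\ell-1}\le\sigma$. The leaf list thus contains a dimension outside $D$ with probability at most $d\sigma^h\le1/2$. □

**Voting.** The family $\mathcal L$ may be too large to evaluate on the full data. However, once one light dimension of a target is known, at most $k-1$ focusing steps remain. We use this to limit the number of candidates that contain any given dimension.

For each $j\notin H$, let $\mathcal L_j=\{E\in\mathcal L:j\in E\}$. If this family is nonempty, store it in a compressed binary trie whose leaves are its members. Each internal node is labeled by the first dimension on which the members below it disagree. Its *yes* child leads to the members containing that dimension, and its *no* child leads to the others. All labels lie outside $H$, and they increase along each path.

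For each tuple $S\in P^s$, send *tokens* down this trie. A token carries a weighting and a counter. Begin at the root with $Q$ tokens of counter 1, obtained from ν by focusing $j$ with each of the $Q$ indices. At a node labeled $j'$, a token acts according to its own weighting:

- If $j'$ is heavy and $S$ congregates in $j'$, the token moves to the yes child.
- If $j'$ is heavy and $S$ does not congregate in $j'$, the token damps $j'$ and moves to the no child.
- If $j'$ is light, the token moves unchanged to the no child. If its counter is less than $k$, it also creates $Q$ tokens at the yes child. These are obtained by focusing $j'$ with each index, and their counter is one larger.

The tuple $S$ casts one vote for each leaf that a token reaches. A member of $\mathcal L_j$ *passes test $j$* if at least a fraction $\alpha^s/2$ of all tuples vote for it. Let $\mathcal K$ consist of those $E\in\mathcal L$ that pass test $j$ for every $j\in E$.

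**Lemma 7** *The family $\mathcal K$ satisfies $\sum_{E\in\mathcal K}(1+|E|)=O(d^k)$ and can be computed in $O(m^{s+1}W\log d)$ time. If flattening has succeeded and $D\setminus H\in\mathcal L$, then $D\setminus H\in\mathcal K$.*

*Proof* Fix $j$ and $S$. A token visits at most $d$ internal nodes, so it creates at most $Qd$ tokens. There are thus at most $kQ^kd^{k-1}$ tokens in all, and each ends at one leaf. Averaging over $S$ shows that at most $2\alpha^{-s}kQ^kd^{k-1}$ sets pass test $j$. Summing over $j$ gives

$$\sum_{E\in\mathcal K}|E|\le2\alpha^{-s}k(Qd)^k .$$

At most one member of $\mathcal K$ is empty, so the size bound follows.

To build the tries, merge sort the leaf lists in the lexicographic order of their characteristic vectors, and remove duplicates. Comparing $E$ and $E'$ costs $O(1+\min(|E|,|E'|))$, so this takes $O(W\log d)$ time. Record the first disagreement of each adjacent pair. The first disagreement of any two members is the minimum of the recorded values between them, which a range-minimum tree returns in $O(\log d)$ time. The trie of $\mathcal L_j$ is obtained by recursively splitting its sorted list at the adjacent pair that disagrees earliest. This takes $O(|\mathcal L_j|\log d)$ time, and $\sum_j|\mathcal L_j|\le W$.

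For fixed $S$, a token visiting a given node is determined by the sequence of band indices used by it and its ancestors. Indeed, this sequence and the path to the node allow its history to be replayed. At most $kQ^k$ tokens therefore visit each node. A visit costs $O(m)$, the tries have $O(W)$ nodes in total, and there are $m^s$ tuples. This proves the time bound.

Finally, suppose that flattening has succeeded and that $E=D\setminus H$ belongs to $\mathcal L$. Fix $j\in E$. In the trie of $\mathcal L_j$, the path to $E$ takes the yes child exactly at the labels in $D$. Consider the deterministic run that starts from ν, focuses $j$ correctly, and follows this path. It damps each heavy label outside $D$ and focuses each light label in $D$ correctly, always using the first suitable band.

This run extends the correct sequence made during flattening. By Lemma 3, it focuses at most $k$ times, so the counter never obstructs it, and it damps at most $T$ dimensions. By Lemma 4, at least a fraction $\alpha^s/2$ of the tuples make its decisions at all heavy labels. For each such tuple, a succession of tokens follows this run to $E$. Hence $E$ passes test $j$. □

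### 3.6 Computational complexity

**Theorem 2** *Fix $\alpha,\beta\in(0,1)$ and $\gamma>0$. There is an algorithm that outputs $O(d^k\log\frac1\epsilon)$ pairs of width at most $2w$, with their point sets listed explicitly, and that recovers each target with probability at least $1-\epsilon$. Its running time on every data set is*

$$O\Big(\big(nd^{\max(1,k)}+d^{\max(1,\rho)+\gamma}\big)\log\frac1\epsilon\Big). \tag{6}$$

*Each set of dimensions is given as a union $H\cup E$, with $H$ shared among outputs. For $n\ge d$ and sufficiently small γ, the time is $O(nd^{\max(1,k)}\log\frac1\epsilon)$, which also suffices to write these unions in full.*

*Proof* Choose $\alpha'<\alpha$ and $\beta'\in(\beta,1)$ so close to α and β that $\rho'=\log\alpha'/\log\beta'$ satisfies

$$\rho<\rho'<\min(k+1,\ \rho+\gamma/3).$$

Then $\lfloor\rho'\rfloor=k$. One round of the algorithm proceeds as follows.

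1. Draw a sample $P'$ of $m=\lceil c\ln d\rceil$ points from $P$, uniformly with replacement, where $c$ is a sufficiently large constant.
2. Apply Sect. 3.5 to $P'$ with parameters $\alpha'$, $\beta'$ and $\gamma/3$, obtaining $H$ and $\mathcal K$.
3. Draw $p$ uniformly from $P$, and compute $B(p,H)$ in the full data set.
4. For each $E\in\mathcal K$, filter $B(p,H)$ on the dimensions of $E$, and output $(B(p,H\cup E),H\cup E)$.

Fix a target $(C,D)$, and let $C'$ consist of the draws in step 1 that fall in $C$. By Hoeffding's inequality, $|C'|\ge\alpha'm$ with probability at least $3/4$. Given their number, these draws are independent and uniform on $C$.

Apply the DKW inequality with error $(\beta'-\beta)/2$ in each dimension, and take a union bound. For large $c$, with conditional probability at least $3/4$, every slab in every dimension outside $D$ contains at most $\beta'|C'|$ points of $C'$. So with probability at least $1/2$, the pair $(C',D)$ is a target of $P'$ for the parameters $\alpha',\beta'$.

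In that event, Lemmas 5–7 show that $D=H\cup E$ for some $E\in\mathcal K$ with probability bounded below by a positive constant. Independently, $p\in C$ with probability at least α. A round thus recovers the target with probability at least some constant $\pi>0$.

By Lemmas 6 and 7, step 2 takes expected time $m^{O(1)}d^{\max(1,\rho')+\gamma/3}$, which is $O(d^{\max(1,\rho)+\gamma})$. Step 3 takes $O(nd)$ time. Step 4 takes $O\big(n\sum_{E\in\mathcal K}(1+|E|)\big)=O(nd^k)$ time.

Abort any round that exceeds $2/\pi$ times the resulting bound on its expected time. By Markov's inequality, a round still succeeds with probability at least $\pi/2$. Running $\lceil(2/\pi)\ln(1/\epsilon)\rceil$ rounds proves (6). For the last assertion, choose γ so that $\max(1,\rho)+\gamma\le\max(1,k)+1$. □

In particular, with probability at least $1-\epsilon$, the best dense output scores at least as much as every target.

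### 3.7 Unstable clusters

An optimal cluster is unstable only if it has a higher-scoring subcluster that is not dense. Olson et al. [12] accept a higher-scoring cluster of any size in this situation. That objective can be met in nearly linear time for all fixed α and β, without assuming stability. The trial below is that of DOC, with a different analysis.

**Proposition 1** *Let $\Lambda=\max(1,\min(d,\log_{1/\beta}n))$. In time $O(nd\Lambda^\rho\log\frac1\epsilon)$, one can find a pair of width at most $2w$, not necessarily dense, that scores at least as much as an optimal cluster with probability at least $1-\epsilon$.*

*Proof* Let $(C,D)$ be optimal. Always include as a candidate a single point with all $d$ dimensions. Its score is $\beta^{-d}$, which suffices if $d-|D|\ge\log_{1/\beta}n$. We may therefore assume that $d-|D|\le\Lambda$.

Put $t=\lceil\log_{1/\beta}(3\Lambda)\rceil$. A trial draws a point $p$ and $t$ further points, uniformly with replacement. It returns $(B(p,E),E)$, where $E$ consists of the dimensions in which all the draws are within $w$ of $p$.

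Condition on all the draws lying in $C$, and on the value of $p$. Then $E\supseteq D$. Call $A\subseteq[d]\setminus D$ *bad* if $|B(p,A)\cap C|<\beta^{|A|}|C|$. The empty set is not bad, and a given bad set $A$ equals $E\setminus D$ with probability at most $\beta^{t|A|}$. So $E\setminus D$ is bad with probability at most

$$(1+\beta^t)^\Lambda-1\le e^{1/3}-1<\tfrac12 .$$

If it is not bad, the output scores at least $\mu(C,D)$. A trial thus succeeds with probability at least $\alpha^{t+1}/2\ge\alpha^2(3\Lambda)^{-\rho}/2$. Repeat it and keep the best candidate. □

As the single-point candidate shows, this objective need not reveal any dense structure. Theorems 1 and 2 recover each target whatever the scores of the other clusters.

### 3.8 Parameter setting

The constants in (5) grow as ρ approaches $k+1$ from below, because (3) then forces δ to be small. They are large even at moderate settings. For $\alpha=0.1$ and $\beta=0.25$, the largest permitted δ gives $Q=31$ and $s=9$, and (5) is about $1.7\times10^{11}\,d\ln\frac1\epsilon$. Our improvement concerns the order of growth, and we make no claim about speed on data sets of current sizes.

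## 4 Lower bounds

In the constructions below, each coordinate of the $i$th point is either $0$ or the *private value* $3wi$, where $1\le i\le n$. Two distinct points are then within $2w$ of each other in a dimension only if both have coordinate $0$ there.

### 4.1 Recovering each target

**Theorem 3** *Fix $\alpha,\beta\in(0,1)$ with $k\ge1$. For all sufficiently large $d$, there is a data set with $n\ge d$ in which each of the $K=\binom dk$ sets of $k$ dimensions belongs to a stable optimal cluster. On this data set, any algorithm that recovers each target with probability at least $1-\epsilon$ has the following properties.*

1. *It outputs at least $(1-\epsilon)K$ pairs in expectation.*
2. *If it lists point sets explicitly, it takes expected time $\Omega(nd^k)$.*
3. *If it independently repeats a trial that outputs one pair, it needs at least $(K-1)\ln\frac1\epsilon$ trials.*

*If ρ is not an integer, data sets forcing properties 1–3 exist for every $n\ge c\ln d$, where $c$ depends only on α and β.*

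*Proof* Let $a=\lfloor d\beta/(1-\beta)\rfloor$, which is at least 1 for large $d$. Then

$$\frac a{a+d}\le\beta<\frac{a+1}{a+1+d}. \tag{7}$$

Put $r=a+k$, and create one point for each $r$-element subset $X$ of $[r+d]$. For $j\in[d]$, its $j$th coordinate is $0$ if $j\in X$ and private otherwise. There are $n=\binom{r+d}r\ge d$ points.

Let $C_D$ be the set of points that are zero throughout $D$. If $|D|=i\le r$, adding a dimension to $D$ multiplies $|C_D|$ by $(r-i)/(r-i+d)$. By (7), this factor exceeds β for $i<k$ and is at most β for $i\ge k$. The score of $(C_D,D)$ is therefore largest when $|D|=k$.

For such a set $D$, we have $|C_D|\ge\beta^kn\ge\alpha n$. In any other dimension, at most $\beta|C_D|$ points of $C_D$ are zero. At least one of them is zero, since $a\ge1$, so slabs holding a single private value also obey this bound. Thus $(C_D,D)$ is a target. For large $d$, every dense cluster $(C',D')$ has at least two points, so $C'\subseteq C_{D'}$. It follows that $(C_D,D)$ is optimal.

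One output recovers at most one of these $K$ targets, and an output that does so has at least $\alpha n$ points. This proves properties 1 and 2. For property 3, some target is recovered with probability at most $1/K$ per trial. We then need $(1-1/K)^{N_{\rm trials}}\le\epsilon$, and $-\ln(1-1/K)\le1/(K-1)$.

If ρ is not an integer, choose $z$ with $\alpha^{1/k}<z<\beta$. Make each coordinate of each of $n$ points zero independently with probability $z$, and private otherwise. Fix $\eta>0$. For large $c$, Hoeffding's inequality and a union bound give an outcome in which $|C_D|/n$ is within η of $z^{|D|}$ whenever $|D|\le k+1$. For small η, every $(C_D,D)$ with $|D|=k$ is then a target, and properties 1–3 follow as before. □

When $k=0$, the bound (5) is already independent of $d$. The dependence on $d$ in Theorem 1 and Corollary 1 is therefore optimal for all α and β.

### 4.2 Finding a single optimal cluster

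Theorem 3 rests on the number of targets. A conditional bound remains when only one answer is required.

In the $k$-Orthogonal Vectors problem, we are given lists $X_1,\dots,X_k$ of $N$ vectors each in $\{0,1\}^v$. We must decide whether one vector can be chosen from each list so that no position equals 1 in all the chosen vectors. The *$k$-Orthogonal Vectors hypothesis* states that, for $k\ge2$ and $\gamma>0$, no bounded-error randomized algorithm solves this problem in time $N^{k-\gamma}v^{O(1)}$. It follows from the randomized Strong Exponential Time Hypothesis by the reduction of Williams [15].

**Theorem 4** *Fix α and β such that $\rho>2$ is not an integer, and let $\gamma>0$. Assume the $k$-Orthogonal Vectors hypothesis. Then no algorithm running in time $n^{O(1)}d^{k-\gamma}$ returns, with probability at least $2/3$, a dense pair of width at most $2w$ that scores at least as much as an optimal cluster. This holds even on inputs whose optimal clusters are all stable.*

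*Proof* We may assume $\gamma<1$. For an integer $R>k(k+1)^k$, give each vector of $X_i$ the weight $r_i=R+(k+1)^i$, and put $r=\sum_ir_i$. Write $r(F)$ for the total weight of a family $F$ of vectors.

A family of more than $k$ vectors has weight above $r$, and a family of fewer than $k$ has weight below $r$. By uniqueness of expansions in base $k+1$, we have $r(F)=r$ exactly when $F$ contains one vector from each list. Call such a family a *transversal*.

Choose a rational $z$ with $z^{r+1}<\alpha<z^r$. As $R\to\infty$, we have $z\to1$ and $z^{r_i}\to\alpha^{1/k}<\beta$. Fix $R$ and $z$ so that $z>\beta$ and $z^{r_i}<\beta$ for every $i$. Pad the vectors with zeros so that $v\ge\ln N$.

Each vector $x\in X_i$ owns $r_i$ dimensions, so $d=rN$. A point is either *on* for $x$, meaning zero in all these dimensions, or private in all of them. There are two kinds of points.

- There are $v^6$ background points. Each is on for each $x\in X_i$ independently with probability $z^{r_i}$.
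- For each position $t\in[v]$ and each $y\in\{0,1\}^k$ other than the all-ones vector, there are $v^4$ points. They are on for $x\in X_i$ exactly when $x_t=y_i$.

The second kind is the usual encoding of orthogonality as a maximum intersection. It contributes only $O(v^5)$ points.

Let $C_F$ be the set of points that are on for every member of $F$, and let $D_F$ be the set of dimensions that these members own. By Hoeffding's inequality, the number of background points in $C_F$ is within $v^4/3$ of $z^{r(F)}v^6$, except with probability $2e^{-2v^2/9}$. With probability $1-o(1)$ as $N\to\infty$, this holds for all $|F|\le k+1$ at once. Assume that it does. Then

$$|C_F|=\big(z^{r(F)}+o(1)\big)n\qquad\text{for }|F|\le k+1. \tag{8}$$

By (8) and monotonicity, $C_F$ is dense exactly when $r(F)\le r$. In that case, $(C_F,D_F)$ has score $\big((z/\beta)^{r(F)}+o(1)\big)n$. Every dense pair $(C,D)$ of width at most $2w$ satisfies $C\subseteq C_F$ and $D\subseteq D_F$ for some $F$.

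Since $z>\beta$, the best dense pairs, at either width, are the pairs $(C_F,D_F)$ in which $F$ is a transversal with $|C_F|$ largest. These are stable. Indeed, by (8) a further dimension is zero on a fraction $z^{r_i}+o(1)<\beta$ of their points, for some $i$, and a private value belongs to only one point.

For a transversal $F$, let $g(F)$ count the positions at which its vectors are not all 1. Then $|C_F|$ is within $v^4/3$ of $z^rv^6+g(F)v^4$. If some transversal has $g(F)=v$, then every transversal maximizing $|C_F|$ has this property. Checking the family returned by the supposed algorithm therefore solves the $k$-Orthogonal Vectors instance with bounded error. Since $n=O(v^6)$ and $d=O(N)$, this takes time $N^{k-\gamma}v^{O(1)}$, contrary to the hypothesis. □

## 5 Conclusion

For fixed α, β and failure probability, the worst-case number of independent trials needed to recover a dense, stable cluster is $\Theta(d^{\lfloor\log\alpha/\log\beta\rfloor})$. Reweighting the points makes a discriminating set of constant size sufficient, and the analysis needs no independence between dimensions. Sharing work between trials gives linear time when $\alpha>\beta^2$ and $n\ge d$.

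Two questions remain open. When $n$ is much smaller than $d$ and $\rho>2$ is not an integer, there is a gap between the exponent $\rho+\gamma$ in Theorem 2 and the conditional exponent $\lfloor\rho\rfloor$ in Theorem 4. It is also unknown whether the constants can be reduced enough for reweighting to help in practice.
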